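# A Characterization of Matroid Ports with Box-TDI Covering Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a matroid on $E\cup\{\ell\}$, where $\ell$ is not a loop, and let $A$ be the incidence matrix of the $\ell$-port of $M$. Chen, Ding and Zang determined when the system $Ax\ge \mathbf 1$, $x\ge \mathbf 0$ is box-totally dual integral (box-TDI). This can happen only for binary ports. We determine, for all matroids, when the polyhedron defined by this system is box-TDI: exactly when $M$ has none of eight explicit minors using $\ell$. In that case, adding one inequality for each theta of the port gives a box-TDI system. Binary ports have no thetas, so the earlier theorem is a special case. The same eight minors decide the question for every proper right-hand side $b$, a matroid analogue of the proper functions of network design. When they are absent, $\frac12Ax\ge\frac12b$, $x\ge\mathbf 0$ is box-TDI. We give applications to box $\frac1d$-integrality, biased graphs, $T$-paths and survivable networks.

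**MSC subject classification.** 90C10, 90C27, 90C57, 05B35.

**Key words.** Matroid port, nonbinary matroid, excluded minor, box-total dual integrality.

## 1 Introduction

A rational system $Cx\ge c$ is *totally dual integral* (TDI) if $\max\{c^Ty: C^Ty=w,\ y\ge\mathbf 0\}$ is attained by an integral $y$ whenever $w$ is integral and the maximum is finite. Edmonds and Giles [9] proved that a TDI system with integral $c$ defines an integral polyhedron. The system is *box-TDI* if it is TDI after the addition of any rational bounds $l\le x\le u$. A polyhedron is *box-TDI* if some box-TDI system defines it.

We follow Oxley [13] for matroid terminology. Throughout, $M$ is a matroid on $E\cup\{\ell\}$, where $\ell\notin E$ is not a loop, and $N=M/\ell$. The *$\ell$-port* of $M$ is
$$\mathcal P=\{P\subseteq E: P\cup\{\ell\}\text{ is a circuit of }M\},$$
and $A$ is its incidence matrix, with columns indexed by $E$. We call the sets in $\mathcal P$ *members*. Every member is a circuit of $N$, and the other circuits of $N$ are circuits of $M$. A minor *using $\ell$* arises by deleting and contracting elements of $E$. We write $F_7^+$ for the series extension of the Fano matroid $F_7$.

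**Theorem 1.1** (Seymour [14]) *The system $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ is TDI if and only if no minor of $M$ using $\ell$ is $U_{2,4}$ or $F_7^*$.*

**Theorem 1.2** (Chen, Ding and Zang [4]) *The same system is box-TDI if and only if no minor of $M$ using $\ell$ is $U_{2,4}$, $F_7^*$, or $F_7^+$ with $\ell$ in the series pair.*

Gerards and Laurent [10] had found the same excluded minors for box $\frac1d$-integrality. Theorem 1.2 was later revisited by Chen, Chen and Zang [3], using equitable subpartitions, and by Chervet, Grappe and Robert [6], using a geometric description of box-TDI polyhedra.

These results exclude $U_{2,4}$, and so they give box-TDI systems only for binary ports. However, the polyhedron of the port of $U_{2,4}$ is box-TDI. The system fails only because one redundant inequality is missing. Our purpose is to find all ports whose polyhedron is box-TDI, and to give box-TDI systems for them.

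A matroid $M'$ with a distinguished element $\ell$ that is neither a loop nor a coloop is an *obstruction* if one of the following holds:

- **(O1)** $M'/\ell\cong U_{2,4}$;
- **(O2)** $M'/\ell\cong M(K_4)$, and at least three of the four triangles belong to the $\ell$-port of $M'$;
- **(O3)** $M'\cong F_7^+$, with $\ell$ in the series pair.

There are eight obstructions up to isomorphism (see Section 2), and $F_7^*$ is one of type (O2). We call $M$ *obstruction-free* if none of its minors using $\ell$ is an obstruction.

We also allow nonconstant right-hand sides. A *demand* is a positive vector $b\in\mathbb Q^{\mathcal P}$, extended by $b(C)=0$ to the other circuits $C$ of $N$. It is *proper* if
$$b(C)\le\max\{b(C'),b(C'')\}\tag{1.1}$$
for all distinct circuits $C,C',C''$ of $N$ whose union has nullity two. Here the nullity of $X$ is $|X|-r_N(X)$. The demand $\mathbf 1$ is always proper, by Theorem 2.2 below. Put
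$$Q(M,b)=\{x\in\mathbb R^E: Ax\ge b,\ x\ge\mathbf 0\}.$$

**Theorem 1.3** *For every matroid $M$, non-loop element $\ell$ and proper demand $b$, the following are equivalent.*

- (i) *$Q(M,b)$ is a box-TDI polyhedron;*
- (ii) *the system $\frac12Ax\ge\frac12b$, $x\ge\mathbf 0$ is box-TDI;*
- (iii) *$M$ is obstruction-free.*

For $b=\mathbf 1$ we obtain a system with a 0-1 matrix. A *theta* is a set $\Theta\subseteq E$ with a partition into three nonempty *branches* such that the circuits of $N$ in $\Theta$ are exactly the three unions of two branches, and all three are members.

**Theorem 1.4** *The system*
$$x(P)\ge1\ \ (P\in\mathcal P),\qquad x(\Theta)\ge\tfrac32\ \ (\Theta\text{ a theta}),\qquad x\ge\mathbf 0\tag{1.2}$$
*defines $Q(M,\mathbf 1)$. It is box-TDI if and only if $M$ is obstruction-free.*

Theorem 1.2 is the binary case of Theorem 1.4, as we explain in Section 6. Our proofs use Theorem 1.2 only for regular matroids.

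Theorem 1.3 also contains a second theorem of Chen, Ding and Zang [5]: the halved cut system for 2-edge-connected spanning subgraphs is box-TDI exactly for series-parallel graphs. There every circuit of $N$ is a member. That paper also gives a matroid version, and Barbato, Grappe, Lacroix and Lancini [1] treat $k$-edge-connected spanning subgraphs. For even connectivity types on the vertices, Kerivin and Mahjoub [12] proved that the cut relaxation is integral on series-parallel graphs. Corollary 7.4 extends their theorem to arbitrary proper functions, strengthens integrality to box-total dual integrality, and gives the exact condition on the instance.

The plan of splitting a flow along a 2-separation of $N$, and showing that the least amount crossing it is an integer, comes from [4]. Three further steps are needed outside binary matroids. They are a structure theorem (Lemma 3.2), a gluing argument for faces (Lemma 5.3), which lets us apply the criterion of [6], and a way to recombine flows without parity (Lemma 6.2).

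Section 2 proves necessity. Section 3 contains the matroid theory, and Section 4 treats the base cases. Section 5 studies faces across a 2-separation. The main theorems are proved in Section 6 and applied in Section 7.

We write $\chi_X$ for the incidence vector of $X$, $x(X)$ for $\sum_{e\in X}x(e)$, and $\operatorname{spt}(x)$ for the support of $x$. Braces around single elements are often omitted.

## 2 Necessity

For a point $x$ of a polyhedron $Q$, let
$$L(x)=\{\delta: x\pm\varepsilon\delta\in Q\text{ for some }\varepsilon>0\}.$$
This is the direction space of the smallest face containing $x$. When $Q=Q(M,b)$, a member $P$ is *tight* at $x$ if $x(P)=b(P)$. Then $L(x)$ is defined by $\delta(P)=0$ for all tight $P$ and $\delta(e)=0$ for all $e$ with $x(e)=0$.

A subspace $L\subseteq\mathbb R^E$ is *regular* if, for each $\delta\in L$ and $e\in\operatorname{spt}(\delta)$, there is $\delta'\in L\cap\{0,\pm1\}^E$ with $e\in\operatorname{spt}(\delta')\subseteq\operatorname{spt}(\delta)$. By Tutte [16], the regular subspaces are the kernels of totally unimodular matrices.

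**Theorem 2.1** *Let $Q$ be a nonempty rational polyhedron.*

- (i) (Chervet, Grappe and Robert [6]) *$Q$ is box-TDI if and only if $L(x)$ is regular for every $x\in Q$.*
- (ii) (Cook [7]) *If $Q$ is box-TDI, then every TDI system defining $Q$ is box-TDI.*

We also need the dual form of Crapo's description of single-element extensions.

**Theorem 2.2** (Crapo [8]) *A set $\mathcal P'$ of circuits of a matroid $N$ is the $\ell$-port of a matroid $M'$ with $M'/\ell=N$ if and only if there are no three distinct circuits, with union of nullity two, exactly one of which is in $\mathcal P'$.*

This lets us list the obstructions. In (O1) the port consists of three or four of the four triples. In (O2) it consists of three triangles and all three quadrilaterals, or of four triangles and $0,1,2$ or $3$ quadrilaterals; compare Zaslavsky [18]. The four triangles alone form the port of $F_7^*$. Together with (O3), this makes eight.

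From now on $b$ is a proper demand. For $X\subseteq E$, let $b(X)$ be the largest value of $b$ on a circuit of $N$ contained in $X$, or $0$ if there is none. (Thus $b(X)$ is a maximum, whereas $x(X)$ is a sum.) Every $x\in Q(M,b)$ satisfies $x(X)\ge b(X)$. By Theorem 2.2, for each $t\ge0$ the set $\{C:b(C)>t\}$ is the $\ell$-port of a matroid $M^t$ with $M^t/\ell=N$, where $M^0=M$. Hence
$$b(X)>t\iff X\text{ spans }\ell\text{ in }M^t.\tag{2.1}$$

**Lemma 2.1** *If $C$ is a circuit of $N$ and $|C-X|=1$, then $b(X\cup C)\le\max\{b(X),b(C)\}$.*

**Proof.** Let $t$ be the right-hand side. Then $C$ is a circuit of $M^t$, so $X$ and $X\cup C$ have the same closure in $M^t$. Apply (2.1). ∎

Let $M'=M\backslash D/Z$ be a minor using $\ell$ in which $\ell$ is not a loop, and put $E'=E-(D\cup Z)$. Define $b'(C)=b(C\cup Z)$ for the circuits $C$ of $M'/\ell$. By (2.1), $\{C:b'(C)>t\}$ is the port of $M^t\backslash D/Z$. It follows that $b'$ is a proper demand for $M'$, and that $b'(X)=b(X\cup Z)$ for all $X\subseteq E'$. Minors will always carry this *induced* demand. If $b=\mathbf 1$, then $b'=\mathbf 1$.

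**Lemma 2.2** *Let $x\in\mathbb R^E$ be zero on $Z$ and greater than $b(E)$ on each element of $D$, and put $x'=x|_{E'}$. Then $x\in Q(M,b)$ if and only if $x'\in Q(M',b')$. In that case $L(x)=L(x')\times\{0\}^Z\times\mathbb R^D$.*

**Proof.** The inequality $x(X)\ge b(X)$ holds for nonnegative $x$ whenever $X$ meets $D$. Among the other sets it suffices to consider those containing $Z$, and these give the inequalities of $Q(M',b')$. Every vector of $L(x)$ vanishes on $Z$, so the second assertion follows by applying the first to $x\pm\varepsilon\delta$. ∎

**Lemma 2.3** *If $Q(M,b)$ is box-TDI, then $M$ is obstruction-free.*

**Proof.** By Theorem 2.1(i) and Lemma 2.2, it suffices to assume that $M$ is an obstruction and find $x\in Q(M,b)$ for which $L(x)$ is not regular. Put $\beta=b(E)>0$.

*(O1).* By (1.1), at most one triple has demand less than $\beta$. We may take $E=\{1,2,3,4\}$ and $b(124)=b(134)=b(234)=\beta$. Exactly these three members are tight at $x=\frac\beta5(2,2,2,1)$. So $L(x)$ is spanned by $(1,1,1,-2)$.

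*(O2).* Number the triangles so that $b(T_1)\ge\dots\ge b(T_4)$, and put $\gamma=b(T_3)>0$. Let $e$ be the common edge of $T_1$ and $T_2$. Start from the star at the common vertex of $T_2,T_3,T_4$, and add $T_4,T_3,T_2$ in turn. Lemma 2.1 gives $b(E-e)\le\gamma$ and $b(E)\le b(T_2)$. In particular, $b(T_1)=b(T_2)=\beta$.

Let $y$ be $\frac4{10}$ on $T_4$ and $\frac3{10}$ on the other edges. Then $y(T_i)=1$ for $i\le3$, and $y(C)>1$ for all other circuits $C$. Therefore $x=\gamma y+(\beta-\gamma)\chi_e$ is feasible, and its tight members are exactly $T_1,T_2,T_3$. The vectors of $L(x)$ that vanish on two given edges of $T_4$ are the multiples of a vector with nonzero entries $1,1,-1,-2$.

*(O3).* Here $E=\{1,\dots,7\}$ and
$$\mathcal P=\{147,\ 257,\ 367,\ 1267,\ 1357,\ 2347,\ 4567\}.$$
Since $b(E-7)=0$, Lemma 2.1 shows that every member has demand $\beta$. For $0<s<\frac13$, the point
$$x=\beta(s,2s,s,2s,s,2s,1-3s)\tag{2.2}$$
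is feasible, with tight members $147,257,367,1357$. The vectors of $L(x)$ that vanish on $2$ and $6$ are the multiples of $(-1,0,1,2,1,0,-1)$. ∎

## 3 Matroid decomposition

### 3.1 Connectivity and 2-sums

A *$k$-separation* of $N$ is a partition $(E_1,E_2)$ of $E$ with $|E_1|,|E_2|\ge k$ and $r(E_1)+r(E_2)<r(E)+k$. A matroid is *connected* if it has no 1-separation, and *3-connected* if it also has no 2-separation. A set *crosses* the separation if it meets both sides. No circuit crosses a 1-separation.

If $N$ is connected and $(E_1,E_2)$ is a 2-separation, then $N$ is the 2-sum of connected matroids $N_i$ on $E_i\cup p$, $i=1,2$, where $p$ is a new element [13]. Call $R\subseteq E_i$ an *$i$-path* if $R\cup p$ is a circuit of $N_i$. The circuits of $N$ inside $E_i$ are those of $N_i\backslash p$. The crossing circuits are exactly the unions of a 1-path and a 2-path.

### 3.2 Obstruction-free matroids

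We use two known results. The second rests on a theorem of Tseng and Truemper [15], and we quote it in the form of [4, Theorem 3.4].

**Theorem 3.1** (Bixby [2]) *A connected nonbinary matroid has a $U_{2,4}$-minor using any prescribed element.*

**Theorem 3.2** (Gerards and Laurent [10]) *Let $M$ be connected and binary, with no $F_7^*$-minor using $\ell$ and no $F_7^+$-minor having $\ell$ in the series pair. If $M/\ell$ is 3-connected, then $M$ is regular.*

Our aim is a counterpart of Theorem 3.2 for all matroids.

**Lemma 3.1** *If $N\cong M(K_4)$ and $M$ is nonbinary, then $M$ is an obstruction of type (O2).*

**Proof.** Suppose that two triangles are not members. Their union is $E-e$ for some edge $e$. By Lemma 2.1 with $b=\mathbf 1$, starting from the star at a common vertex of these triangles, $E-e$ contains no member. Thus $\ell$ is a coloop of $M$ or is in series with $e$. In both cases $M$ is graphic, a contradiction. ∎

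**Lemma 3.2** *If $M$ is connected and nonbinary, $N$ is 3-connected, and $|E|\ge4$, then some minor of $M$ using $\ell$ is an obstruction of type (O1) or (O2).*

**Proof.** We work in $K=M^*$. The matroid $K\backslash\ell=N^*$ is 3-connected and has the same rank as $K$. We may assume:

$(*)$ *If $Z\subseteq E$, $K/Z$ has rank two, and $\ell$ is not a loop of $K/Z$, then $K/Z\backslash\ell$ has no $U_{2,4}$-restriction.*

Indeed, such a restriction together with $\ell$ is the dual of an obstruction of type (O1).

By Theorem 3.1, $K$ has a flat $F\subseteq E$ of rank $r(K)-2$ such that $K/F$ has a $U_{2,4}$-restriction containing $\ell$. By $(*)$, the parallel classes of $K/F$ are $\{\ell\}$ and exactly three others, $S_1,S_2,S_3$. Fix $s_i\in S_i$.

Let $B$ be a basis of $F$. For $e\in F-B$, let $C(e,B)$ be the unique circuit in $B\cup e$. For $e\in S_i-s_i$, let $C(e,B)$ be the unique circuit in $B\cup\{s_i,e\}$; it contains $s_i$. Form a bipartite graph $G_B$ on $E$ by joining each such $e$ to the other elements of $C(e,B)$. Each $S_i$ lies in one component of $G_B$.

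*Claim 1. Some path of $G_B$ joins two of $S_1,S_2,S_3$.*

Otherwise, partition $E$ into unions of components $X_1,X_2,X_3$ with $S_i\subseteq X_i$. Then $(B\cap X_i)\cup s_i$ spans $X_i$, so
$$r_K(X_1)+r_K(X_2)+r_K(X_3)\le|B|+3=r_K(E)+1.$$
Some $X_i$ has at least two elements, and then $(X_i,E-X_i)$ is a 2-separation of $K\backslash\ell$. This contradiction proves the claim.

Choose $B$ and such a path so that the path is as short as possible. After renumbering, it has the form $e_0,g_1,e_1,\dots,g_k,e_k$, where $e_0\in S_1-s_1$, $e_k\in S_2-s_2$, all $g_t$ lie in $B$, and the remaining $e_t$ lie in $F-B$.

*Claim 2. $k=1$.*

Suppose that $k\ge2$, and consider the basis $B'=(B-g_1)\cup e_1$ of $F$. As the path is shortest, $g_2\notin C(e_0,B)$, and $g_1\notin C(e_t,B)$ for $t\ge2$. Hence $C(e_t,B')=C(e_t,B)$ for $t\ge2$. Strong circuit elimination gives a circuit containing $g_2$ inside
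$$(C(e_0,B)\cup C(e_1,B))-g_1\subseteq B'\cup\{s_1,e_0\}.$$
This circuit must be $C(e_0,B')$. So $e_0,g_2,e_2,\dots,e_k$ is a shorter path in $G_{B'}$, which proves the claim.

Let $K'$ be the restriction of $K/(B-g_1)$ to $\{g_1,s_1,e_0,s_2,e_1,s_3,\ell\}$. Both $K'$ and $K'\backslash\ell$ have rank three, and $\{g_1,s_1,e_0\}$ and $\{g_1,s_2,e_1\}$ are circuits. The matroid $K'/g_1$ is loopless, with parallel classes $\{s_1,e_0\}$, $\{s_2,e_1\}$, $\{s_3\}$, $\{\ell\}$. It follows that $K'$ is simple and nonbinary.

A $U_{2,4}$-minor of $K'\backslash\ell$ would be a restriction of $K'/g\backslash\ell$ for some $g$. This contradicts $(*)$, because $\ell$ is not parallel to $g$. Thus $K'\backslash\ell$ is a simple binary matroid of rank three on six elements, that is, $M(K_4)$. Since $M(K_4)$ is self-dual, Lemma 3.1 applies to $(K')^*$. ∎

**Theorem 3.3** *If $M$ is obstruction-free, $N$ is 3-connected, and $\mathcal P\ne\emptyset$, then $M$ is regular or $M\cong U_{2,4}$.*

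**Proof.** Every matroid on at most four elements is regular or is $U_{2,4}$, so assume that $|E|\ge4$. Since $N$ is connected and $\ell$ is neither a loop nor a coloop, $M$ is connected. It is binary by Lemma 3.2, and then regular by Theorem 3.2. ∎

## 4 Regular matroids

This section supplies the base cases of our inductions. We need the regular case of Theorem 1.2, and Tutte's path theorem applied to the linear class of circuits of $N$ that are not members.

**Theorem 4.1** ([4, Lemma 4.3]) *If $M$ is regular, then $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ is box-TDI.*

**Theorem 4.2** (Tutte [17]) *If $N$ is connected, then any two members are joined by a sequence of members in which consecutive terms intersect and have a union of nullity two.*

**Lemma 4.1** *If $M$ is obstruction-free and $N$ is 3-connected, then $M\cong U_{2,4}$ or the system $Ax\ge b$, $x\ge\mathbf 0$ is box-TDI.*

**Proof.** The case $\mathcal P=\emptyset$ is trivial, so by Theorem 3.3 we may assume that $M$ is regular. Multiplying the right-hand side by a positive rational preserves box-total dual integrality. By Theorem 4.1, it therefore suffices to show that $b$ is constant on $\mathcal P$.

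Let $C,D$ be consecutive terms of a sequence as in Theorem 4.2. Since $N$ is binary, its circuits in $C\cup D$ are $C$, $D$ and $C\triangle D$. Since $M$ is binary, $C\triangle D=(C\cup\ell)\triangle(D\cup\ell)$ is dependent in $M$, so it is not a member. Now (1.1) gives $b(C)\le b(D)\le b(C)$. ∎

## 5 Faces

### 5.1 Composition and decomposition

In this subsection $N$ is connected, $(E_1,E_2)$ is a 2-separation of $N$, and $x\in Q(M,b)$ is positive in every coordinate. For a crossing circuit $C$, write $C_i=C\cap E_i$. We always take $\{i,j\}=\{1,2\}$. The first lemma adapts the usual uncrossing argument for proper cut functions (see [11]).

**Lemma 5.1** *If $C$ and $D$ are tight crossing members, then at least one of the following holds:*

- (a) *$C_1\cup D_2$ and $D_1\cup C_2$ are tight members;*
- (b) *$C\cap D=\emptyset$, and $C_1\cup D_1$ and $C_2\cup D_2$ are tight members.*

*In each case the incidence vectors of the two new members add up to $\chi_C+\chi_D$.*

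**Proof.** Let $R,R'$ be $i$-paths, let $S$ be a $j$-path, and let $e\in S$. Every circuit in $X=R\cup R'\cup(S-e)$ lies in $R\cup R'$. Lemma 2.1, applied to $X$ and the circuit $R\cup S$, gives
$$b(R'\cup S)\le\max\{b(R\cup R'),\,b(R\cup S)\}.$$
Put $u=b(C_1\cup D_2)$, $v=b(D_1\cup C_2)$, $s=b(C_1\cup D_1)$ and $t=b(C_2\cup D_2)$. Then
$$b(C)\le\max\{v,s\},\quad b(C)\le\max\{u,t\},\quad b(D)\le\max\{u,s\},\quad b(D)\le\max\{v,t\}.$$

If the least of $u,v,s,t$ is $s$ or $t$, it follows that
$$b(C)+b(D)\le u+v\le x(C_1\cup D_2)+x(D_1\cup C_2)=x(C)+x(D).$$
Equality holds throughout. Since $x$ is positive, $u$ and $v$ are positive, and (a) holds.

Otherwise the least is $u$ or $v$, and
$$b(C)+b(D)\le s+t\le x(C_1\cup D_1)+x(C_2\cup D_2)\le x(C)+x(D).$$
Again equality holds throughout. Thus $C\cap D=\emptyset$ and $x(C_1\cup D_1)=s>0$. Some member $P\subseteq C_1\cup D_1$ has demand $s$, and $x(P)\ge s$ forces $P=C_1\cup D_1$. The same argument applies to $C_2\cup D_2$, so (b) holds. ∎

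Fix a tight crossing member $P$. Let $M_i$ be obtained from $M$ by deleting $E_j-P_j$, contracting all but one element of $P_j$, and naming the remaining element $p$. Then $\ell$ is not a loop of $M_i$, $M_i/\ell=N_i$, and $M_i$ has fewer elements than $M$. Let $b_i$ be the induced demand, and define
$$x_i|_{E_i}=x|_{E_i},\qquad x_i(p)=x(P_j).$$
The *lift* $\widehat C$ of a circuit $C$ of $N_i$ is $C$ if $p\notin C$, and $(C-p)\cup P_j$ otherwise. It is the only circuit of $N$ in the union of $C$ and the contracted set. Hence
$$b_i(C)=b(\widehat C),\qquad x_i(C)=x(\widehat C).$$
So $x_i$ is a positive point of $Q(M_i,b_i)$. Lifting is a bijection from the tight members of $M_i$ to the tight members of $M$ inside $E_i\cup P_j$. In particular, $P_i\cup p$ is tight at $x_i$. We call $(M_i,b_i,x_i)$, $i=1,2$, the *pieces* determined by $P$.

**Lemma 5.2** *A vector $\delta\in\mathbb R^E$ lies in $L(x)$ if and only if there are $\delta_i\in L(x_i)$, $i=1,2$, with $\delta_i|_{E_i}=\delta|_{E_i}$ and $\delta_1(p)+\delta_2(p)=0$.*

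**Proof.** If $\delta\in L(x)$, take $\delta_i(p)=\delta(P_j)$. Conversely, let $\delta_1,\delta_2$ be given. Since $P_j\cup p$ is tight at $x_j$, we have $\delta(P_j)=-\delta_j(p)=\delta_i(p)$. So $\delta(C)=0$ for every tight member $C$ inside $E_1\cup P_2$ or $E_2\cup P_1$. Any other tight member $D$ is crossing, and Lemma 5.1 writes $\chi_P+\chi_D$ as the sum of the incidence vectors of two such members $C$. Hence $\delta(D)=0$. ∎

### 5.2 Regularity of faces

**Lemma 5.3** *If $M$ is obstruction-free, then $Q(M,b)$ is a box-TDI polyhedron.*

**Proof.** By Theorem 2.1(i), we must show that $L(x)$ is regular for each $x\in Q(M,b)$. We use induction on $|E|$. If $x(e)=0$, then $\{e\}$ is not a member, so $\ell$ is not a loop of $M/e$, and Lemma 2.2 and induction apply. Assume therefore that $x$ is positive.

Suppose that $N$ is 3-connected. By Lemma 4.1, only $M\cong U_{2,4}$ needs attention. Then $L(x)$ is defined by some of the three equations $\delta(e)+\delta(e')=0$. Any two of them have a totally unimodular matrix, and all three give $L(x)=\{\mathbf 0\}$.

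Otherwise, let $(E_1,E_2)$ be a 1-separation of $N$ if there is one, and a 2-separation if not. If no tight member crosses it, then $L(x)$ is the direct sum of the corresponding spaces for $M\backslash E_2$ and $M\backslash E_1$, and induction applies. So we may assume that $N$ is connected and form the pieces determined by a tight crossing member. By induction, $L(x_1)$ and $L(x_2)$ are regular.

Let $\delta\in L(x)$ and $e\in\operatorname{spt}(\delta)$, say $e\in E_1$. Take $\delta_1,\delta_2$ from Lemma 5.2, and choose a $\{0,\pm1\}$-vector $\delta_1'\in L(x_1)$ with $e\in\operatorname{spt}(\delta_1')\subseteq\operatorname{spt}(\delta_1)$. If $\delta_1'(p)=0$, put $\delta_2'=\mathbf 0$. Otherwise $\delta_2(p)\ne0$, so there is a $\{0,\pm1\}$-vector $\delta_2'\in L(x_2)$ with $\operatorname{spt}(\delta_2')\subseteq\operatorname{spt}(\delta_2)$ and $\delta_2'(p)=-\delta_1'(p)$. By Lemma 5.2, $\delta_1'$ and $\delta_2'$ combine into the required vector of $L(x)$. ∎

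## 6 Proving the main results

In the next three lemmas $M$ is obstruction-free and $Q=Q(M,b)$. For $w\in\mathbb R^E$, let $F(w)$ be the set of points minimizing $w^Ty$ over $y\in Q$. It is nonempty exactly when $w\ge\mathbf 0$.

**Lemma 6.1** *Let $x\in F(w)$ and $e\in E$.*

- (i) *If $y(e)$ is constant over $y\in F(w)$, then $x\in F(w-\varepsilon\chi_e)$ for some $\varepsilon>0$.*
- (ii) *If $w$ is integral on $E-e$ and $x\notin F(w-\varepsilon\chi_e)$ for all $\varepsilon>0$, then $w(e)$ is an integer.*

**Proof.** (i) We have $w(e)>0$, since otherwise $x+\chi_e\in F(w)$. For small $\varepsilon$, the vector $w-\varepsilon\chi_e$ is nonnegative, so its minimum is attained at a vertex. The vertices outside $F(w)$ remain worse than $x$, and those in $F(w)$ tie with $x$.

(ii) By (i), the direction space of the face $F(w)$ contains a vector $\delta$ with $\delta(e)\ne0$. By Lemma 5.3 and Theorem 2.1(i), we may take $\delta\in\{0,\pm1\}^E$. The equation $w^T\delta=0$ now shows that $w(e)$ is an integer. ∎

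Let $x\in Q$ be positive. A *flow for $w$* at $x$ is a vector $\alpha\in\mathbb R_+^{\mathcal P}$, supported on tight members, with $A^T\alpha=w$. By complementary slackness, such a flow exists if and only if $x\in F(w)$. A theta is *tight* if its three members are tight. When $b=\mathbf 1$, every branch $S$ of a tight theta has $x(S)=\frac12$.

**Lemma 6.2** *Let $w\in\mathbb Z^E$, and let $x\in F(w)$ be positive. Then there is a half-integral flow for $w$ at $x$. If $b=\mathbf 1$, then $w$ is moreover a sum of incidence vectors of tight members and tight thetas, with repetitions allowed.*

**Proof.** We use induction on $|E|$. If $N$ is 3-connected, Lemma 4.1 gives an integral flow unless $M\cong U_{2,4}$. In that case, any two of the three coordinates of a flow have an integral sum. So all three are integers or all three lie in $\frac12+\mathbb Z$. In the latter case $E$ is a tight theta, and subtracting $\frac12$ from each coordinate leaves an integral flow for $w-\chi_E$.

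Otherwise, let $(E_1,E_2)$ be a 1-separation of $N$ if there is one, and a 2-separation if not. Choose a flow $\alpha$ for $w$ that minimizes its *crossing value*
$$\varphi=\sum_{C\text{ crossing}}\alpha(C).$$
If $\varphi=0$, apply induction to $M\backslash E_2$ and $M\backslash E_1$ and add the results. So assume that $\varphi>0$, in which case $N$ is connected.

No two crossing members in $\operatorname{spt}(\alpha)$ satisfy Lemma 5.1(b), since moving weight to the two new members would reduce $\varphi$. Hence every such pair satisfies Lemma 5.1(a). For an $i$-path $R$, let $a_i(R)$ be the sum of $\alpha(C)$ over the crossing members $C$ with $C_i=R$. We may then redefine $\alpha$ on crossing members by
$$\alpha(R_1\cup R_2)=a_1(R_1)\,a_2(R_2)/\varphi.\tag{6.1}$$
The result is again a flow for $w$, with the same $a_1$, $a_2$ and $\varphi$.

Fix a crossing member $P\in\operatorname{spt}(\alpha)$ and form the pieces $(M_i,b_i,x_i)$. Let $w_i$ agree with $w$ on $E_i$, and put $w_i(p)=\varphi$. Define $\alpha_i(C)=\alpha(C)$ for $C\subseteq E_i$ and $\alpha_i(R\cup p)=a_i(R)$. By (6.1), every set in $\operatorname{spt}(\alpha_i)$ lifts into $\operatorname{spt}(\alpha)$. Thus $\alpha_i$ is a flow for $w_i$ at $x_i$.

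*Claim 1. For some $i$, there is no flow at $x_i$ for any vector $w_i-\varepsilon\chi_p$ with $\varepsilon>0$.*

Otherwise, by convexity, there are flows $\alpha_i'$ for $w_i-\varepsilon\chi_p$, $i=1,2$, with a common $\varepsilon>0$. Lift $\alpha_i'-\alpha_i$ to a vector $\eta_i\in\mathbb R^{\mathcal P}$. Then $A^T\eta_i=-\varepsilon\chi_{P_j}$, and $\eta_i$ has crossing value $-\varepsilon$. Let $\eta$ be $\eta_1+\eta_2$ with $\varepsilon$ added in the coordinate $P$. Then $A^T\eta=\mathbf 0$, and $\eta$ has crossing value $-\varepsilon$. Moreover, $\eta$ is supported on tight members and is negative only on $\operatorname{spt}(\alpha)$. For small $t>0$, the flow $\alpha+t\eta$ contradicts the minimality of $\varphi$. This proves the claim.

By symmetry, assume that Claim 1 holds for $i=2$. Lemma 6.1(ii), applied to $M_2$, shows that $\varphi$ is an integer. So the induction hypothesis applies to $w_1$ and $w_2$.

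*Claim 2. If $R_1\cup p$ is a tight member of $M_1$, and $R_2\cup p$ lies in the support of some flow for $w_2$ at $x_2$, then $R_1\cup R_2$ is a tight member of $M$.*

Apply Lemma 5.1 to the tight members $R_1\cup P_2$ and $P_1\cup R_2$. Outcome (a) gives the claim. In outcome (b), $P_2$ and $R_2$ are disjoint and $P_2\cup R_2$ is a tight member of $M_2$. Averaging the given flow with $\alpha_2$ yields a flow for $w_2$ that is positive on both $P_2\cup p$ and $R_2\cup p$. Decrease these two coordinates by a small $\varepsilon$, and increase that of $P_2\cup R_2$ by $\varepsilon$. This is a flow for $w_2-2\varepsilon\chi_p$, contrary to Claim 1. So Claim 2 holds.

By induction, there are half-integral flows for $w_1$ and $w_2$. Regard each as a list of members of weight $\frac12$. Exactly $2\varphi$ terms of each list contain $p$. Pair these terms across the two lists, and replace each pair $R_1\cup p$, $R_2\cup p$ by $R_1\cup R_2$. By Claim 2, the result is a half-integral flow for $w$.

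Finally, let $b=\mathbf 1$. By induction, each $w_i$ is the sum of the incidence vectors of a list of tight members and tight thetas of $M_i$. The terms avoiding $p$ are tight members or tight thetas of $M$. Pair the $\varphi$ remaining terms of the first list with those of the second. For a pair $H_1,H_2$, put $H=(H_1\cup H_2)-p$. Giving weight $\frac12$ to the three members of each theta turns the second list into a flow for $w_2$. So Claim 2 shows that every crossing circuit in $H$ is a tight member. There are three cases.

- Both $H_1$ and $H_2$ are members. Then $H$ is a tight member.
- One is a member $R\cup p$, and the other is a theta with branches $S,S',S''$, where $p\in S$. Then $H$ is a tight theta with branches $(S-p)\cup R$, $S'$, $S''$.
- Both are thetas. Then $x_1(p),x_2(p)\le\frac12$, while $x_1(p)+x_2(p)=x(P)=1$. Since $x_1$ and $x_2$ are positive, $\{p\}$ is a branch of each theta. So $H$ is the disjoint union of the tight members $H_1-p$ and $H_2-p$.

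This gives the required expression for $w$. ∎

**Lemma 6.3** *For every $w\in\mathbb Z_+^E$ there is an integral $w'$ with $\mathbf 0\le w'\le w$ such that $F(w')$ contains a positive point, and $w$ and $w'$ have the same minimum over $Q$.*

**Proof.** We use induction on $w(E)$. Choose $x\in F(w)$ with maximal support. If $x$ is positive, take $w'=w$. Otherwise let $x(e)=0$. By convexity, $y(e)=0$ for all $y\in F(w)$. Let $t\le w(e)$ be the largest number with $x\in F(w-t\chi_e)$. Then $t>0$ by Lemma 6.1(i), and $t$ is an integer by Lemma 6.1(ii). Replacing $w$ by $w-t\chi_e$ does not change the minimum, because $x(e)=0$. Now apply induction. ∎

**Proof of Theorem 1.3.** The implication (ii)⇒(i) holds by definition, and (i)⇒(iii) is Lemma 2.3. Assume (iii), and let $w$ be an integral vector with finite minimum over $Q$. Take $w'$ from Lemma 6.3, a positive $x\in F(w')$, and a half-integral flow $\alpha$ for $w'$ from Lemma 6.2. Give the rows of $\frac12Ax\ge\frac12b$ the multipliers $2\alpha$, and the rows of $x\ge\mathbf 0$ the multipliers $w-w'$. This is an integral dual solution of value $b^T\alpha=(w')^Tx$, which is the minimum for $w$. So the system is TDI. By Lemma 5.3 and Theorem 2.1(ii), it is box-TDI. ∎

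**Proof of Theorem 1.4.** Each theta inequality is half the sum of three member inequalities, so (1.2) defines $Q(M,\mathbf 1)$. Necessity follows from Lemma 2.3. For sufficiency, repeat the preceding proof with the second assertion of Lemma 6.2 in place of the first. ∎

**Remark.** Every member and theta inequality of (1.2) is needed. For $w=\chi_H$, where $H$ is a member or a theta, an integral optimal dual solution must use the row of $H$.

**Remark.** A theta gives a $U_{2,4}$-minor using $\ell$: delete its complement in $E$ and contract each branch to one element. Every obstruction other than $F_7^*$ and $F_7^+$ has such a minor. In (O1), contract an element lying in three members; the remaining obstructions contain a theta. So under the condition of Theorem 1.2, $M$ is obstruction-free and has no theta, and (1.2) is just $Ax\ge\mathbf 1$, $x\ge\mathbf 0$. This recovers the sufficiency in Theorem 1.2. Its necessity follows from Lemma 2.3 and Theorem 1.1.

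## 7 Applications

### 7.1 Box $\frac1d$-integral ports

The port is *box $\frac1d$-integral* if the vertices of $Q(M,\mathbf 1)\cap\{x:l\le x\le u\}$ lie in $\frac1d\mathbb Z^E$ whenever $l$ and $u$ do. The following extends the characterization of Gerards and Laurent [10], for each fixed $d\ge2$, from binary ports to all ports.

**Corollary 7.1** *Let $d\ge2$ be an integer. The port is box $\frac1d$-integral if and only if $M$ is obstruction-free and, when $d$ is odd, has no $U_{2,4}$-minor using $\ell$.*

**Proof.** Suppose that the condition holds. For even $d$, the system $\frac12Ax\ge\frac d2\mathbf 1$, $x\ge\mathbf 0$ is box-TDI. For odd $d$, so is $Ax\ge d\mathbf 1$, $x\ge\mathbf 0$. Both define $dQ(M,\mathbf 1)$ and have integral right-hand sides, so the theorem of Edmonds and Giles applies.

Conversely, the property passes to minors, by fixing coordinates at $0$ or $1$. For odd $d$, the vertex $(\frac12,\frac12,\frac12)$ rules out $U_{2,4}$, and with it (O1). For the remaining cases we use the notation of Lemma 2.3 and exhibit a vertex outside $\frac1d\mathbb Z^E$.

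For (O1) with $d$ even, fix $x(4)=\frac1d$ and give the other coordinates the value $\frac{d-1}{2d}$. This is a vertex unless $d=2$ and $123$ is a member, in which case $\frac13\mathbf 1$ is a vertex.

For (O2), write $d+1=k_1+k_2+k_3$ with integers $1\le k_i\le\frac{d+1}2$. Fix the value $k_i/d$ on the $i$th edge of $T_4$, and give the opposite edge the value $\frac{2k_i-1}{2d}$. Then $T_1,T_2,T_3$ are tight, $x(T_4)>1$, and each quadrilateral has weight $(2k_i+2k_j-1)/d\ge1$. So this point is a vertex.

For (O3), take (2.2) with $\beta=1$ and $s=\frac1{2d}$, and fix the coordinates $2,4,6$. ∎

### 7.2 Unbalanced cycles in biased graphs

A *subdivision* of $M(K_4)$ is obtained from it by series extensions. Its *triangles* are the four circuits that correspond to triangles of $K_4$.

**Lemma 7.1** *If $N$ is regular, then $M$ is obstruction-free if and only if no restriction of $N$ is a subdivision of $M(K_4)$ with at least three triangles in $\mathcal P$.*

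**Proof.** Such a restriction yields (O2) on contracting each series class to one element. Conversely, let $M\backslash D/Z$ be an obstruction, with $Z$ independent in $M$. It has type (O2), since $N$ has no $U_{2,4}$- or $F_7$-minor. As $Z$ contains no member, it is independent in $N$. So $(N\backslash D)^*$ is a regular matroid of rank three with an $M(K_4)$-restriction, and its simplification is $M(K_4)$. Hence $N\backslash D$, without its coloops, is a subdivision of $M(K_4)$. A triangle $T$ of $N\backslash D/Z$ is in the port of the minor exactly when the unique circuit of $N$ in $T\cup Z$ is in $\mathcal P$. ∎

A *biased graph* [18] is a graph with a class of *balanced* cycles such that no theta subgraph has exactly two balanced cycles. Examples are the null cycles of a group-labelled graph, over any group. By Theorem 2.2, the unbalanced cycles form a port with $N$ graphic. Theorem 1.4 and Lemma 7.1 give the following extension of the box-TDI characterization for signed graphs in [4, Corollary 7.1].

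**Corollary 7.2** *For a biased graph, the following are equivalent.*

- (i) *The system $x(C)\ge1$ ($C$ an unbalanced cycle), $x\ge\mathbf 0$ defines a box-TDI polyhedron;*
- (ii) *this system becomes box-TDI on adding $x(\Theta)\ge\frac32$ for each theta subgraph $\Theta$ with no balanced cycle;*
- (iii) *every subdivision of $K_4$ in the graph has at most two unbalanced triangles.*

### 7.3 $T$-paths

Let $T$ be a set of vertices of a graph $G$. A *$T$-path* joins two distinct vertices of $T$ and has no inner vertex in $T$. A *tripod* is a subdivision of $K_{1,3}$ that meets $T$ exactly in its three leaves. A *net* consists of a cycle of $G-T$ and three vertex-disjoint paths from this cycle to $T$.

**Corollary 7.3** *The multiway cut relaxation $x(P)\ge1$ ($P$ a $T$-path), $x\ge\mathbf 0$ defines a box-TDI polyhedron if and only if $G$ contains no net. In that case, adding $x(Y)\ge\frac32$ for each tripod $Y$ gives a box-TDI system.*

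**Proof.** Identify $T$ to one vertex $z$, and call a cycle unbalanced if it comes from a $T$-path. This is a biased graph in which every unbalanced cycle contains $z$. Its theta subgraphs with no balanced cycle are the tripods. Three triangles of a subdivision of $K_4$ are unbalanced exactly when $z$ is their common vertex and the three paths leaving $z$ start at distinct vertices of $T$. This is a net, so Corollary 7.2 applies. ∎

### 7.4 Survivable networks

Let $G=(V,E)$ be a connected graph, and let $\partial S$ be the set of edges with exactly one end in $S$. A function $f:2^V\to\mathbb Q_+$ is *proper* (see [11]) if $f(V)=0$, $f(S)=f(V-S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$. The main example is $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, where the $r_{uv}$ are symmetric connectivity requirements.

**Corollary 7.4** *Let $G$ be connected and let $f$ be proper. The system*
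$$\tfrac12x(\partial S)\ge\tfrac12f(S)\quad(S\subseteq V),\qquad x\ge\mathbf 0$$
*is box-TDI if and only if $V$ has no partition into four connected, pairwise adjacent sets such that $f$ is positive on at least three of them. If such a partition exists, then no system defining this polyhedron is box-TDI.*

**Proof.** Let $N=M^*(G)$, and put $b(\partial S)=f(S)$ for each bond $\partial S$. Three distinct bonds with union of nullity two have the form $\partial V_1,\partial V_2,\partial V_3$ for a partition $(V_1,V_2,V_3)$ of $V$. So (1.1) holds. By Theorem 2.2, the bonds with positive $b$ form a port, and $b$ is a proper demand for it.

The remaining cut inequalities are redundant. Indeed, for $\emptyset\ne S\ne V$, some component $S'$ of $G[S]$ has $f(S')\ge f(S)$, and some component $S''$ of $G-S'$ has $f(S'')\ge f(S')$. The set $\partial S''$ is a bond contained in $\partial S$.

Finally, the restrictions of $N$ that are subdivisions of $M(K_4)$ are the sets of edges between the parts of a partition of $V$ into four connected, pairwise adjacent sets. Their triangles are the cuts of the four parts. Apply Lemma 7.1 and Theorem 1.3. ∎

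**Remark.** If $G$ has no $K_4$-minor, the condition holds for every proper $f$. If in addition all values of $f$ are even integers, the cut relaxation is integral under any integral bounds on the edges. The theorem of Kerivin and Mahjoub [12] is the case $r_{uv}=\min\{r(u),r(v)\}$ with all $r(v)$ even and $\mathbf 0\le x\le\mathbf 1$. The characterization in [5] is the case $r_{uv}=2$ of Corollary 7.4.
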